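# Limits to Quantifying Statistical Interdependence: Sharp Bounds for $N\to\infty$ Multi-Dimensional Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Multivariate stochastic event synchrony (SES) aligns the events of $N$ point processes and reports the probability that a hidden "mother" event has $c$ noisy copies. We determine how well any method can estimate this probability, for fixed $c$ and $N\to\infty$. The mother events are Poisson on a torus of volume $V$, with density between positive constants $\rho_0$ and $\rho$. The jitter is Gaussian with known unit variance, there are no offsets, and the distribution of the number of copies is arbitrary.

In the time-frequency plane, with $V=N^\alpha$, the minimax absolute error tends to $\frac12\big(1-\frac{\alpha}{2\pi\rho}\big)$ if $0<\alpha\le2\pi\rho$. It equals $N^{-(\alpha-2\pi\rho)/2+o(1)}$ if $\alpha>2\pi\rho$. In the worst case, not knowing the alignment therefore costs a factor $N^{2\pi\rho+o(1)}$ in the size of the recording. We prove the corresponding result in every fixed dimension. The lower bound arises because the tails of large clusters imitate a dense Poisson background. It is attained by a linear program that computes no alignment.

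As an application, we consider estimating the density of mother events. In dimension three or higher, and in the plane at sufficiently high density, there are recording sizes for which this is possible if each cluster has an unperturbed exemplar and impossible otherwise.

*Key words:* stochastic event synchrony, minimax lower bound, Poisson cluster process, moment matching, exemplar

## 1 Introduction

Higher-order synchrony is hard to measure when one does not know which events belong together. Dauwels, Weber, Vialatte, Musha and Cichocki [1] group the events of $N$ point processes into clusters by integer programming, and then estimate the distribution $\gamma$ of the number of copies per cluster. The obstacle they identify is computational. We ask how far such estimates could be improved with unlimited computation, and find a statistical obstacle that grows with $N$ even at a fixed density of mother events.

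The closest earlier problem is decompounding, in which a distribution of cluster sizes is recovered from binned counts [2, 3]. There, each cluster lies in a single bin. Duval [4] used matching moments to show that decompounding can become impossible when the number of clusters per bin grows. The effect of an unknown correspondence has been studied for two samples, where sharp detection thresholds are known [5], and through the Fisher information of tracking models [6]. These results do not cover a growing number of processes observed with exact positions and process labels. We give matching upper and lower bounds for that setting, including the exact limiting error where consistent estimation is impossible.

Section 2 explains the idea, and Section 3 states the model and the main result. We prove the upper bound in Section 4 and the lower bound in Section 5. In Section 6 we apply both arguments to the density of mother events, and Section 7 discusses the scope of the results.

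## 2 Principle

We start with an informal picture. A cluster with about $N$ Gaussian copies reaches a distance $\sqrt{2\log N}$ from its mother event. It covers a ball of volume

$$v=\omega_d\,(2\log N)^{d/2},\tag{1}$$

where $\omega_d$ is the volume of the unit ball in $\mathbb R^d$. If such clusters have density $\rho$, the expected uncovered volume is $Ve^{-\rho v}$, as in the theory of random coverings [7].

This uncovered volume turns out to be the effective size of the recording:

- In an uncovered window, small clusters can be counted, after a correction for events that cross the boundary.
- In the covered region, the tails of the large clusters act as a Poisson background. Two populations of small clusters whose sizes share many moments cannot be told apart in that background, even if their typical sizes differ.

The second point is delicate. A cluster contributes at most one event to each process, and the labels are observed, so the tails are not Poisson. We will extract an independent Poisson process from them, with an error that vanishes over the entire recording.

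## 3 Statistical Model

Let $S=(\mathbb R/L\mathbb Z)^d$ and $V=L^d$. Let $G$ be a standard Gaussian vector in $\mathbb R^d$, with density $\varphi$. Each axis is thus measured in standard deviations of the jitter; for bump models, the unit of area is $\sigma_t\sigma_f$. Given $\lambda=(\lambda_0,\dots,\lambda_{N-1})$, the processes $X_1,\dots,X_N$ are generated in three steps, with all choices independent:

1. MOTHER EVENTS: for each $j$, the mother events with $j$ copies form a Poisson process on $S$ of intensity $\lambda_j$.
2. ATTRIBUTION: the exemplar and the $j$ copies of a mother event receive $j+1$ distinct labels in $\{1,\dots,N\}$, uniformly at random.
3. PERTURBATION: the exemplar lies at the mother event, and each copy is displaced by an independent copy of $G$, modulo $L$.

One observes the labels and positions of all events, i.e., a point set in $\{1,\dots,N\}\times S$.

We call this the *exemplar model*. It is model (7) of [1] with a multinomial number of copies and no offsets, except that the number of mother events is Poisson rather than geometric. A geometric law is a mixture of Poisson laws, so this change amounts to fixing the density. We also treat the *plain model*, in which the exemplar is displaced like every other event.

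Write $|\lambda|=\sum_j\lambda_j$ and $\gamma_c=\lambda_c/|\lambda|$. The parameter set and the minimax risk are

$$\Theta=\{\lambda\ge0:\rho_0\le|\lambda|\le\rho\},\qquad \mathcal R_c=\inf_{\hat\gamma}\sup_{\lambda\in\Theta}\mathrm E_\lambda|\hat\gamma-\gamma_c|.$$

**Proposition 1** *Fix integers $d\ge1$ and $c\ge0$, and numbers $0<\rho_0\le\rho$ and $a>0$. Let $N\to\infty$ with $(\log V)/v\to a$. In both models:*

*(i) if $a\le\rho$, then $\mathcal R_c\to\frac12(1-a/\rho)$;*

*(ii) if $a>\rho$, then $\mathcal R_c=\exp\big(-\frac12(a-\rho+o(1))\,v\big)$.*

If the alignment were known, counting clusters would give an error $O(V^{-1/2})$. Part (ii) replaces $V$ by $Ve^{-(\rho+o(1))v}$. The factor $e^{\rho v}$ is:

- $\exp(2\rho\sqrt{2\log N})$ for spike trains ($d=1$);
- $N^{2\pi\rho}$ in the time-frequency plane ($d=2$);
- larger than every power of $N$ for $d\ge3$.

Since $\rho_0=\rho$ is allowed, the lower bounds hold even when the density is known.

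We use the notation $\ell=\log N$ and $D=\ell^d$, and assume throughout that $N$ is large. Constants $C$ and all $o(\cdot)$ and $O(\cdot)$ terms are uniform in $\lambda$. Note that $\ell^{O(1)}=e^{o(v)}$, that $L$ exceeds every fixed power of $\ell$, and that

$$\mathrm P(|G|>D)\le2^{d/2}e^{-D^2/4}=o\big((NV)^{-m}\big)\quad\text{for every fixed }m.\tag{2}$$

We need two elementary inequalities. The first bounds a binomial probability:

$$(j+1)\,y(1-y)^j\le1\qquad(0\le y\le1).\tag{3}$$

The second is Markov's inequality: on an interval of length $l$, a polynomial $P$ of degree at most $k$ satisfies $\max|P'|\le(2k^2/l)\max|P|$.

## 4 Statistical Inference

We first reduce the data to counts in independent windows. Next we show that the means of suitable functions of those counts determine $\gamma_c$ in a stable way, and then we construct the estimator. The combination of a linear program with an analytic stability bound follows work on population recovery [8, 9].

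### 4.1 Window Counts

Let $W$ be the ball of radius $R=\ell^{1/4}$ and $W_0$ the unit cube, both centered at the origin. Place $n=\lfloor L/(4D)\rfloor^d$ translates of $W$ in $S$, with centers at least $4D$ apart. Then $n\ge V/\ell^{O(1)}$, so $n=e^{(a+o(1))v}$.

We couple the data with $n$ independent copies of the model on $\mathbb R^d$. Each copy shares with the data the clusters whose mother event is within $2D$ of the corresponding center. The window contents agree unless an event with displacement longer than $D$ lands in a window. By stationarity and (2), this has probability at most $2\rho NV\,\mathrm P(|G|>D)\le1/V$. At that cost, we treat the windows as independent samples from the model on $\mathbb R^d$.

Let $Y$ and $Y_0$ be the numbers of events in $W$ and $W_0$, regardless of label. For $0\le z<1$, put $w=1-z$ and

$$Z(z)=\mathrm E[z^Y],\qquad A(z)=\mathrm E[wY_0z^{Y-1}].\tag{4}$$

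Here $0^0=1$, and the second variable is zero if $Y=0$. By (3), both variables lie in $[0,1]$.

The probability $Z(0)$ of an empty window will determine the precision. We have

$$-\log Z(0)=\sum_j\lambda_j\int\mathrm P(\text{a cluster at }u\text{ with }j\text{ copies meets }W)\,du.$$

With $t=\sqrt{2\ell}+1$, each integral is at most

$$\omega_d(R+t)^d+N\operatorname{vol}(W)\,\mathrm P(|G|>t)=(1+o(1))v,$$

because $\mathrm P(|G|>t)\le Ct^de^{-t^2/2}$. For $j=c$, the integral is also at most $(c+1)\operatorname{vol}(W)=o(v)$. Therefore

$$nZ(0)\ge\exp\Big(\big(a-|\lambda|(1-\gamma_c)-o(1)\big)v\Big).\tag{5}$$

We now compute $A/Z$. Define

$$\Phi(u)=\mathrm P(u+G\in W),\qquad\Phi_0(u)=\mathrm P(u+G\in W_0),\qquad z_u=1-w\Phi(u).$$

To a real vector $h=(h_0,\dots,h_{N-1})$ we associate the polynomials

$$g(z)=\sum_jh_jz^j,\qquad f(z)=g(z)+zg'(z)=\sum_j(j+1)h_jz^j,$$

and the function

$$\Psi_h(z)=\begin{cases}\displaystyle w\int_{W_0}g(z_u)\,du+w\int z^{\mathbf 1_W(u)}\,\Phi_0(u)\,g'(z_u)\,du&\text{(exemplar model)},\\[3mm]\displaystyle w\int\Phi_0(u)\,f(z_u)\,du&\text{(plain model)}.\end{cases}\tag{6}$$

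This function is linear in $h$, and it is a polynomial in $z$ of degree at most $N$.

In (4), write $Y_0$ as a sum over clusters and apply the Mecke formula (eq. (2.11) in [12]). The other clusters contribute the factor $Z(z)$. In the selected cluster, one event lies in $W_0$, and each remaining displaced event contributes $z_u$. Distinguishing whether the selected event is the exemplar gives

$$A(z)=Z(z)\,\Psi_\lambda(z).\tag{7}$$

### 4.2 Stability

For an infinitely large window, (6) would equal $wf(z)$. We need to control the boundary effect relative to the size of $f$. Define

$$\|f\|_m=\sup_{0\le z<1}(1-z)^{m+1}|f^{(m)}(z)|.$$

If $\sum_j|h_j|\le1$, then $\|f\|_0\le1$ by (3).

**Lemma 1** *If $\sum_j|h_j|\le1$ and $\|f\|_0\le\tau$ with $0<\tau\le1$, then $\|f\|_m\le C_m\,\tau\,(\log(3/\tau))^{2m}$ for every $m\ge0$.*

*Proof.* Fix $w\in(0,1]$ and let $H(x)=wf(1-wx)$. On $[\frac12,1]$ we have $|H|\le2\tau$. On the complex disc $|x-\frac34|\le\frac12$ we have

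$$|1-wx|\le1-w+w|1-x|\le1-w/4,$$

so $|H|\le4$ there by (3). The $j$-th Taylor coefficient of $H$ at $\frac34$ is thus at most $4\cdot2^j$ in modulus.

Let $P$ be the Taylor polynomial of degree $M=\lceil\log_2(2/\tau)\rceil$. On $[\frac12,1]$, summing the remaining terms gives $|H-P|\le2\tau$ and $|(H-P)^{(m)}|\le C_mM^m\tau$. Hence $|P|\le4\tau$ on that interval, and Markov's inequality gives $|P^{(m)}|\le4\tau(4M^2)^m$. The claim follows from $|H^{(m)}(1)|=w^{m+1}|f^{(m)}(1-w)|$. ∎

**Lemma 2** *Let $\sum_j|h_j|\le1$. Then $|\Psi_h|\le2$ on $[0,1]$. If $|\Psi_h|\le\varepsilon$ on $[0,1]$, where $1/V\le\varepsilon\le1$, then*

$$|h_c|+\Big|\sum_jh_j\Big|\le\ell^{O(1)}\varepsilon.$$

*Proof.* The size of the boundary effect is measured by

$$\theta=\int_{W_0}\Big(\frac1\Phi-1\Big)+\int\Phi_0\Big(\frac1\Phi-1\Big)+\int_{\mathbb R^d\setminus W}\Phi_0.$$

For $|u|\le R/2$, we have $1-\Phi(u)\le\mathrm P(|G|\ge R/2)\le Ce^{-R^2/16}$. For $|u|>R/2$, put $y=Ru/(4|u|)$. Then $W_0+y\subset W$, and every $x\in W_0$ satisfies

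$$|x+y-u|^2-|x-u|^2\le\frac{R^2}{16}+\frac{R\sqrt d}4-\frac{R|u|}2\le-\frac{R|u|}4.$$

Consequently $\Phi_0(u)\le\Phi_0(u)/\Phi(u)\le e^{-R|u|/8}$. Since $\int\Phi_0=1$, these bounds give $\theta\le Ce^{-R^2/32}$. In particular, $\theta\,\ell^{O(1)}\to0$.

For any polynomial $P$,

$$w|P(z_u)-P(z)|\le w\,\|P\|_1\int_z^{z_u}\frac{dy}{(1-y)^2}=\|P\|_1\Big(\frac1{\Phi(u)}-1\Big).\tag{8}$$

Moreover $g(z)=\int_0^1f(tz)\,dt$. For $m\ge1$, it follows that

$$|g^{(m)}(z)|\le\|f\|_m\int_0^1(1-tz)^{-m-1}dt\le\|f\|_m(1-z)^{-m}.$$

Thus $\|g\|_1\le\|g'\|_0\le\|f\|_1$ and $\|g'\|_1\le\|f\|_2$.

Use (8) to replace $z_u$ by $z$ in (6). In the exemplar model, also replace $z^{\mathbf 1_W(u)}$ by $z$, which costs at most $\|g'\|_0\int_{\mathbb R^d\setminus W}\Phi_0$. In both models we obtain

$$|\Psi_h(z)-wf(z)|\le\theta\,(\|f\|_1+\|f\|_2).\tag{9}$$

Lemma 1 with $\tau=1$ now gives $|\Psi_h|\le1+C\theta\le2$.

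For the second claim, let $\tau=\max(\|f\|_0,\varepsilon)$. By (9) and Lemma 1,

$$\tau\le\varepsilon+C\theta\,\tau\,(\log3V)^4\le\varepsilon+\tau/2,$$

so $\tau\le2\varepsilon$. Hence $|h_c|\le|f^{(c)}(0)|\le\|f\|_c\le\ell^{O(1)}\varepsilon$. Finally,

$$\Big|\sum_jh_j\Big|=\Big|\int_0^1f\Big|\le\int_0^1\min\Big(N,\frac\tau{1-z}\Big)dz=\tau\Big(1+\log\frac N\tau\Big)\le\ell^{O(1)}\varepsilon.\qquad∎$$

### 4.3 Linear Program

Let $\hat Z$ and $\hat A$ be the averages over the $n$ windows that correspond to (4). Put $T=e^{\sqrt v}$, and let $\Gamma=\{i/(4N^2):0\le i<4N^2\}$. The estimator has two cases:

- If $n\hat Z(0)<T$, return $\hat\gamma=\frac12\max(1-a/\rho,0)$.
- Otherwise, return $\hat\gamma=\hat\lambda_c/|\hat\lambda|$, where

$$\hat\lambda\in\operatorname*{argmin}_{\lambda'\in\Theta}\ \max_{z\in\Gamma}\big|\Psi_{\lambda'}(z)-\hat A(z)/\hat Z(z)\big|.\tag{10}$$

Problem (10) is a linear program with $N+1$ variables and $O(N^2)$ constraints.

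*Proof of the upper bounds in Proposition 1.* A variable in $[0,1]$ has variance at most its mean. Bernstein's inequality therefore shows that, with probability at least $1-16N^2e^{-D^2}\ge1-1/V$,

$$|\hat Z-Z|\le D\sqrt{2Z/n}+D^2/n,\qquad|\hat A-A|\le D\sqrt{2A/n}+D^2/n\tag{11}$$

at all points of $\Gamma$. Failure of (11) or of the coupling adds at most $2/V$ to the risk. Assume that (11) holds, and note that $T$ exceeds every fixed power of $\ell$.

Suppose first that $n\hat Z(0)\ge T$. Then $nZ(z)\ge nZ(0)\ge T/2$, and hence $\hat Z\ge Z/2$ on $\Gamma$. By (7) and Lemma 2, $A\le2\rho Z$. Thus, on $\Gamma$,

$$\big|\hat A/\hat Z-\Psi_\lambda\big|\le CD\,(nZ(0))^{-1/2}.$$

By (10), a bound of the same form holds on $\Gamma$ for $|\Psi_h|$, where $h=(\hat\lambda-\lambda)/(2\rho)$. By Markov's inequality, the maximum of $|\Psi_h|$ on $[0,1]$ is at most twice its maximum on $\Gamma$. Lemma 2 and $|\hat\lambda|\ge\rho_0$ now yield

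$$|\hat\gamma-\gamma_c|+\big||\hat\lambda|-|\lambda|\big|\le\ell^{O(1)}(nZ(0))^{-1/2}=o(1).\tag{12}$$

Suppose next that $n\hat Z(0)<T$. Then $nZ(0)<2T$, and (5) implies

$$|\lambda|(1-\gamma_c)\ge a-o(1).\tag{13}$$

If $a>\rho$, this is impossible, so (5) and (12) prove the upper bound in (ii). If $a\le\rho$, then (13) gives $0\le\gamma_c\le1-a/\rho+o(1)$. The value returned in this case has error at most $\frac12(1-a/\rho)+o(1)$. Together with (12), this proves the upper bound in (i). ∎

## 5 Analysis of Masked Clusters

We now construct parameters that no estimator can tell apart. They share a population of large clusters and differ only in their small clusters. We write TV for total variation distance.

### 5.1 Hypotheses

Let $k=\lceil\ell^d\rceil$ and $J=k^3$. The following lemma is a standard use of the duality between moment matching and polynomial approximation (see [10]). The passage from integer points to an interval is as in [11].

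**Lemma 3** *There are probability vectors $\pi,\pi'$ on $\{0,\dots,J\}$ with equal moments up to order $k$ and $\pi_c-\pi'_c\ge1-4/k$.*

*Proof.* Let $P$ have degree at most $k$, with $|P|\le1$ on $\{0,\dots,J\}$. Put $M=\max_{[0,J]}|P|$. Markov's inequality gives $|P'|\le2M/k$ on $[0,J]$. Hence $M\le1+M/k$, so $M\le2$ and $|P(c)-P(c+1)|\le4/k$.

By the Hahn–Banach theorem, there is a vector $\sigma$ with $\sum_j|\sigma_j|\le4/k$ such that $P(c)-P(c+1)=\sum_j\sigma_jP(j)$ for every $P$ of degree at most $k$. Taking $P=1$ shows that its positive and negative parts $\sigma^\pm$ have the same mass $m\le2/k$. With $e_j$ the unit mass at $j$, take

$$\pi=\frac{e_c+\sigma^-}{1+m},\qquad\pi'=\frac{e_{c+1}+\sigma^+}{1+m}.$$

The moments agree, and $\pi_c-\pi'_c\ge(1-m)/(1+m)\ge1-4/k$. ∎

Fix $0<\mu<\rho$ and $0<\delta<\frac12$. Let $\beta$ be the binomial distribution with $N-1$ trials and success probability $p=N^{-\delta}$. Our hypotheses are

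$$\lambda^t=\mu\beta+(\rho-\mu)\big((1-t)\pi+t\pi'\big),\qquad0\le t\le1.\tag{14}$$

We generate the two terms independently, and call their clusters *large* and *small* respectively. Let $\mathrm P_t$ be the law of the data. All hypotheses have $|\lambda^t|=\rho$, and

$$|\gamma_c(\lambda^t)-\gamma_c(\lambda^{t'})|=(1-o(1))(1-\mu/\rho)\,|t-t'|.\tag{15}$$

### 5.2 Small Clusters in a Poisson Background

For a function $F$ of a point configuration $\eta$, let $\nabla_yF(\eta)=F(\eta+y)-F(\eta)$. Write $\nabla^m_{\mathbf y}=\nabla_{y_1}\cdots\nabla_{y_m}$. We use the Fock space identity of Last and Penrose [12, Theorem 1.1]: if $\xi$ is a Poisson process with intensity measure $\nu$ and $F(\xi)$ is square integrable, then

$$\operatorname{Var}F(\xi)=\sum_{m\ge1}\frac1{m!}\int\big(\mathrm E\,\nabla^m_{\mathbf y}F(\xi)\big)^2\,\nu^m(d\mathbf y).\tag{16}$$

**Lemma 4** *Let $U\subset S$ be measurable, and let $\chi_t$ consist of the events of the small clusters with mother event in $U$. Let $\xi$ be an independent Poisson process on $\{1,\dots,N\}\times S$, of intensity $b/N$ for each label, where $b\ge N^{\delta/2}$. Then $\mathrm{TV}(\xi+\chi_t,\xi+\chi_{t'})\to0$, uniformly in $U$, $t$ and $t'$.*

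*Proof.* The clusters of $\chi_t$ form a Poisson process whose finite intensity measure $\Lambda_t$ is affine in $t$. Let $0\le F\le1$ and $\eta_t=\xi+\chi_t$. Conditioning on the number of clusters and differentiating the resulting series gives

$$\frac d{dt}\mathrm EF(\eta_t)=\int\mathrm E\big[F(\eta_t+\mathcal C)-F(\eta_t)\big]\,(\Lambda_1-\Lambda_0)(d\mathcal C).$$

The difference in brackets equals $\sum_{m\ge1}\frac1{m!}\sum_{\mathbf y}\nabla^m_{\mathbf y}F(\eta_t)$, where $\mathbf y$ runs over ordered $m$-tuples of distinct events of the cluster $\mathcal C$. Hence

$$\frac d{dt}\mathrm EF(\eta_t)=\sum_{m=1}^{J+1}\frac1{m!}\langle F_m,\Delta_m\rangle.\tag{17}$$

Here $F_m(\mathbf y)=\mathrm E\nabla^m_{\mathbf y}F(\eta_t)$, and $\Delta_m$ is the density of such tuples under $\Lambda_1-\Lambda_0$. Inner products and norms in this proof are those of $L^2$, with counting measure on labels and Lebesgue measure on positions. Applying (16) to $\xi\mapsto\mathrm E[F(\xi+\chi_t)\mid\xi]$ gives

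$$\sum_{m\ge1}\frac{(b/N)^m}{m!}\|F_m\|^2\le\frac14.\tag{18}$$

We next bound $\Delta_m$. Write $(j)_m=j(j-1)\cdots(j-m+1)$, and let $\tilde\varphi\le1$ be the density of $G$ modulo $L$. The labels of a tuple are uniform among $(N)_m$ possibilities. After integration over the mother event, its positions have density

$$\int_U\prod_i\tilde\varphi(x_i-u)\,du\qquad\text{or}\qquad\mathbf 1_U(x_l)\prod_{i\ne l}\tilde\varphi(x_i-x_l).$$

The second form applies when the $l$-th entry is an unperturbed exemplar. In the exemplar model, a cluster with $j$ copies has $(j)_m$ tuples of the first kind, and $(j)_{m-1}$ of the second kind for each $l$. In the plain model, it has $(j+1)_m$ tuples, all of the first kind.

These counts are polynomials in $j$ of degree at most $m$, so $\Delta_m=0$ for $m\le k$. Each position density is at most $1$ and has integral at most $V$. There are at most $(J+1)^m$ tuples, and $(N)_m\ge(N/2)^m$ for $m\le J+1$. Thus

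$$\|\Delta_m\|^2\le4\rho^2\,V\,(J+1)^{2m}(2/N)^m.$$

Since $2(J+1)^2/b\le1/e$, the Cauchy–Schwarz inequality applied to (17) and (18) gives

$$\Big|\frac d{dt}\mathrm EF(\eta_t)\Big|^2\le\rho^2V\sum_{m>k}\frac1{m!}\Big(\frac{2(J+1)^2}b\Big)^m\le\rho^2Ve^{-k}\to0.$$

Integrating over $t$ and taking the supremum over $F$ proves the lemma. ∎

### 5.3 A Poisson Background from Large Clusters

The background $\xi$ is not part of the model, so it must be supplied by the large clusters. The usual Poisson approximation of a binomial count is too inaccurate for a large recording. A much smaller error is possible if we only require a Poisson *summand*.

**Lemma 5** *Let $s\ge1$ be an integer and $0<q<1$. The binomial distribution with $s$ trials and success probability $q$ is within total variation distance $8(2q)^s$ of the law of $I+I'$. Here $I$ is Poisson with mean $q/s$, and $I'$ is an independent non-negative integer variable.*

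*Proof.* Let $B_m$ be the binomial probabilities, put $y=q/s$, and expand

$$(1-q+qz)^se^{y(1-z)}=\sum_{m\ge0}r_mz^m,\qquad r_m=e^y\sum_{l=0}^mB_{m-l}\frac{(-y)^l}{l!}.$$

The $r_m$ sum to one, and their convolution with the law of $I$ is the binomial law. For $1\le m\le s$ we have $B_{m-1}/B_m\le s/q=1/y$. For $m\le s$, the terms of the alternating sum are therefore non-increasing in modulus, and $r_m\ge0$.

The numbers $|r_m|$ are bounded by the coefficients of $(1-q+qz)^se^{y(1+z)}$. Evaluating that series at $z=1/q$ gives

$$\sum_{m>s}|r_m|\le q^{s+1}2^se^2\le8(2q)^s.$$

Let $I'$ have probabilities proportional to $\max(r_m,0)$. Their $\ell^1$ distance from $(r_m)$ is twice the total negative mass, hence at most $16(2q)^s$. Convolution with the law of $I$ does not increase this distance. ∎

Put $\kappa=(1-\delta)^d(1-2\delta)^{d/2}$, which tends to $1$ as $\delta\to0$.

**Lemma 6** *There are a set $S_1\subset S$, determined by the large mother events, and a point process $\zeta$, with the following properties.*

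*(a) The set $U$ of points farther than $D$ from $S\setminus S_1$ satisfies $\mathrm E\operatorname{vol}(S\setminus U)\le V_0$, where $V_0=e^{(a-\mu\kappa+o(1))v}$.*

*(b) Jointly with the large mother events, the events of the large clusters are within total variation distance $o(1)$ of $\zeta+\xi|_{S_1}$. Here $\xi$ is as in Lemma 4, and is independent of the pair formed by $\zeta$ and the large mother events.*

*Proof.* Set

$$r=\sqrt{2(1-2\delta)\ell},\qquad q=N^{-1+\delta},\qquad s=\Big\lceil\frac{3\log(NV)}{\delta\ell}\Big\rceil.$$

Then $q\le p$ and $s=O(1+v/\ell)=o(v)$. The construction has four steps.

(1) BLOCKS. Partition $S$ into congruent cubes of diameter between $\delta r/2$ and $\delta r$. A large mother event *serves* a block if it lies within $(1-\delta)r$ of the center. It is then within $r$ of the whole block. By comparing volumes, each mother event serves at most $K=K(d,\delta)$ blocks.

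Call a block *good* if at least $2sK$ mother events serve it, and let $S_1$ be the union of the good blocks. The number serving a given block is Poisson with mean $\mu\kappa v$. By the Chernoff bound, the block fails to be good with probability at most

$$e^{-\mu\kappa v}\Big(\frac{e\mu\kappa v}{2sK}\Big)^{2sK}=e^{-(\mu\kappa+o(1))v}.$$

There are at most $V$ blocks, and the $D$-neighborhood of each has volume $\ell^{O(1)}$. This proves (a).

(2) ASSIGNMENT. Any $m$ good blocks are together served by at least $2sm$ mother events. By Hall's marriage theorem, we can assign $2s$ serving mother events to each good block, using no mother event twice. We condition on the large mother events and fix such an assignment.

(3) SPLITTING. Consider a mother event $u$ assigned to a block $Q$, and condition on the label of its exemplar. Every other label $i$ independently receives a copy with probability $p$. On $Q$, the sub-probability density of that copy is at least

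$$p\,(2\pi)^{-d/2}e^{-r^2/2}=(2\pi)^{-d/2}q\ge q/\operatorname{vol}(Q),$$

since $\operatorname{vol}(Q)\to\infty$. We may therefore generate it as follows. With probability $1-p$, the pair $(u,i)$ is declared *active*. An active pair produces a uniform point of $Q$ with probability $q$, and nothing otherwise. An inactive pair is sampled from the remaining part of the law, which is non-negative by the displayed bound. The pair formed by $u$ and its exemplar label is also declared inactive.

Fix a good block $Q$ and a label $i$. Averaging over the exemplar labels, the $2s$ corresponding pairs are inactive independently, each with probability at most $p+1/N\le2p$. Fewer than $s$ of them are active with probability at most $4^s(2p)^s=(8p)^s$.

(4) EXTRACTION. Suppose that every $(Q,i)$ has at least $s$ active pairs, and select $s$ of them by a fixed rule. Condition on all exemplar labels and activity indicators. The selected pairs produce a binomial number of uniform points in $\{i\}\times Q$, with parameters $s$ and $q$. These collections are independent of one another and of all remaining events.

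Replace each binomial number by $I+I'$, as in Lemma 5. The points counted by the variables $I$ form the restriction to $S_1$ of an independent Poisson process $\xi$, with

$$b=\frac{Nq}{s\operatorname{vol}(Q)}\ge N^{\delta/2}.$$

Let $\zeta$ consist of all the other points. If some $(Q,i)$ has too few active pairs, let $\zeta$ be empty and draw $\xi$ independently. The total error is at most

$$NV\big((8p)^s+8(2q)^s\big)\le9NV\cdot N^{-\delta s/2}\le9(NV)^{-1/2},$$

which proves (b). ∎

### 5.4 Lower Bound

*Proof of the lower bounds in Proposition 1.* With $U$ from Lemma 6, split the small clusters into $\chi_t$ (mother event in $U$) and $\chi'_t$ (mother event outside $U$). By (2), all events of $\chi_t$ lie in $S_1$ with probability $1-o(1)$. Up to $o(1)$ in total variation, uniformly in $t$, the data are therefore

$$\zeta+(\xi+\chi_t)|_{S_1}+\chi'_t.$$

Given the large mother events, these three terms are independent. The law of the first does not depend on $t$, and Lemma 4 applies to the second. Hence

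$$\mathrm{TV}(\mathrm P_t,\mathrm P_{t'})\le o(1)+\mathrm E\,\mathrm{TV}(\chi'_t,\chi'_{t'}\mid U).\tag{19}$$

We combine this with Le Cam's two-point bound

$$\mathcal R_c\ge\tfrac12\,|\gamma_c(\lambda^t)-\gamma_c(\lambda^{t'})|\,\big(1-\mathrm{TV}(\mathrm P_t,\mathrm P_{t'})\big).\tag{20}$$

For (i), there is nothing to prove if $a=\rho$. If $a<\rho$, choose $\mu\in(a,\rho)$, and then $\delta$ so small that $\mu\kappa>a$. Then $V_0\to0$, so $\chi'_t$ is empty with probability $1-o(1)$. By (19), $\mathrm{TV}(\mathrm P_0,\mathrm P_1)\to0$. Equations (15) and (20) give $\liminf\mathcal R_c\ge\frac12(1-\mu/\rho)$, and we let $\mu\downarrow a$.

For (ii), we have $V_0\to\infty$. Take $t=\frac12$ and $t'=\frac12+\varepsilon$, with $\varepsilon=(8\rho V_0)^{-1/2}$. The ratio $x$ of the cluster intensities of $\chi'_{t'}$ and $\chi'_t$ satisfies $|x-1|\le2\varepsilon$. The Kullback–Leibler divergence between these Poisson processes of clusters is the integral of $x\log x-x+1\le(x-1)^2$ against the second intensity. It is thus at most $4\varepsilon^2\rho\operatorname{vol}(S\setminus U)$.

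By the inequalities of Pinsker and Jensen, the last term of (19) is at most $\varepsilon\sqrt{2\rho V_0}=\frac12$. Consequently

$$\mathcal R_c\ge\big(\tfrac14-o(1)\big)(1-\mu/\rho)\,\varepsilon=\exp\Big(-\tfrac12\big(a-\mu\kappa+o(1)\big)v\Big).$$

Letting $\mu\uparrow\rho$ and $\delta\downarrow0$ completes the proof. ∎

## 6 Application: Counting Mother Events

The average number of copies per cluster is another statistic reported in [1]. Since the events themselves can be counted, the unknown ingredient is the density $|\lambda|$ of mother events. Under restrictions on the cluster laws, such densities can be recovered from pair correlations (see, e.g., [13]). With an arbitrary size distribution, the answer depends on the exemplar assumption, which was introduced in [1] to simplify the computation.

Let $\mathcal R_*$ be the minimax absolute error for estimating $|\lambda|$ over $\Theta$.

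**Proposition 2** *In the setting of Proposition 1, assume that $\rho_0<\rho$ and $a\ge\rho_0$.*

*(i) In the plain model, $\mathcal R_*\to\frac12(\rho-a)$ if $a\le\rho$, and $\mathcal R_*=\exp\big(-\frac12(a-\rho+o(1))v\big)$ if $a>\rho$.*

*(ii) In the exemplar model, $\mathcal R_*\le\ell^{O(1)}N^2V^{-1/2}$.*

*Proof.* (i) Use the estimator of Section 4.3, returning $(a+\rho)/2$ in its first case and $|\hat\lambda|$ in its second. The upper bounds follow from (5), (12) and (13).

For the lower bounds, apply Lemma 3 with $c=0$, and shift both distributions down by one before inserting them in (14). The value $j=-1$ means that the mother event is discarded. The shifted distributions still have equal moments. The tuple count $(j+1)_m$ of the plain model remains correct at $j=-1$, so Lemma 4 and (19) still hold. Now $|\lambda^t|\in[\mu,\rho]$, and

$$\big||\lambda^t|-|\lambda^{t'}|\big|=(1-o(1))(\rho-\mu)|t-t'|.$$

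Repeating Section 5.4 with $\mu\ge\rho_0$ gives both lower bounds.

(ii) Put $m_1=\sum_jj\lambda_j$ and $m_2=\sum_jj(j-1)\lambda_j$. On $\mathbb R^d$, the pooled events have density $|\lambda|+m_1$. Ordered pairs of distinct events have density

$$(|\lambda|+m_1)^2+2m_1\varphi(x-y)+m_2(\varphi*\varphi)(x-y).$$

The functions $1$, $\varphi$ and $\varphi*\varphi$ are linearly independent on the unit ball. Hence there is a bounded function $\psi$, supported in that ball, with $\int\psi=\int\psi\,(\varphi*\varphi)=0$ and $\int\psi\varphi=\frac12$. With sums running over events, the window statistic

$$Y_0-\sum_{x\in W_0}\sum_{y\ne x}\psi(y-x)$$

has mean $|\lambda|$.

Its modulus is at most $CY_1^2$, where $Y_1$ counts the events in a fixed ball. A cluster has at most $N$ events, so the $m$-th cumulant of the compound Poisson variable $Y_1$ is at most $N^{m-1}\mathrm EY_1=O(N^m)$. Therefore $\mathrm EY_1^4=O(N^4)$. Averaging over the $n$ windows and projecting onto $[\rho_0,\rho]$ gives risk at most $CN^2n^{-1/2}+\rho/V$. ∎

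In particular, let $\rho_0\le a<\rho$, and suppose that $d\ge3$, or that $d=2$ and $a>2/\pi$. Then the density of mother events can be estimated uniformly consistently in the exemplar model, but not in the plain model.

## 7 Conclusion

We determined the worst-case accuracy with which a fixed entry of the SES copy distribution can be estimated from many point processes. To leading exponential order, the useful part of the recording is the volume that large clusters leave uncovered. No improvement of the alignment step can remove this loss, and a linear program on window counts attains the bound.

The lower bounds remain valid if the jitter variances and offsets are unknown, whereas the upper bounds use known variances and zero offsets. The results are asymptotic in $N$ and concern the least favorable copy distribution, so they do not call into question the EEG findings of [1] for a small number of regions. The optimal rate for counting mother events in the exemplar model is not determined here.
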